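# Stable failure of the Nelder-Mead method for smooth functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a $C^\infty$ function on $\mathbb R^2$, with bounded level sets and a single stationary point, on which the standard Nelder-Mead method converges to a nonstationary point from a nonempty open set of initial simplices. The function is not quasiconvex, but it is an arbitrarily small smooth perturbation of a quasiconvex function. We also construct a $C^\infty$ function on $\mathbb R^2$, with bounded level sets and a single stationary point, for which the method stays away from that point for a residual set of initial simplices. No convexity is claimed for the second function.

**Keywords:** Nelder-Mead simplex method, shrink steps, quasiconvex functions, stable counterexamples

## 1 Introduction

The Nelder-Mead (NM) method [10] attempts to solve
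$$f(x)\to\min\qquad (f:\mathbb R^n\to\mathbb R)$$
by moving a simplex according to comparisons of function values. Most of its convergence theory concerns $n\le2$.

For strictly convex functions of two variables with bounded level sets, Lagarias, Reeds, Wright and Wright [8] showed that the three vertex values have a common limit. Galántai [4] obtained the same conclusion for all convex functions on $\mathbb R^2$ that are bounded below, and analyzed shrink steps for quasiconvex functions. McKinnon [9] showed that the common limit need not be the minimum. Stationarity of the limit is known under a sufficient decrease condition (Kelley [6]). It is also known for the planar method without expansions, on $C^2$ functions with positive definite Hessian and bounded level sets (Lagarias, Poonen and Wright [7]).

The counterexamples of [3], [4] and [9] start from specially placed simplices. They leave room for a natural improvement of the theory. The behavior described as ideal in Section 6 of [4], convergence of all vertices to one stationary point, might hold for smooth functions once a negligible set of initial simplices is excluded.

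We show that this is false in the plane, even for $C^\infty$ functions with bounded level sets whose only stationary point is the minimizer. In Theorem 2 the method converges to nonstationary points from an **open set** of initial simplices, on a function arbitrarily close to a quasiconvex one. In Theorem 3 it fails for a **residual set** of initial simplices, so that success is exceptional in the sense of Baire category. We know of no earlier smooth planar example in which such failure is proved for an open or a residual set. The construction uses infinitely many shrink steps, and it does not settle the corresponding question for convex functions.

## 2 The Nelder-Mead simplex method

We use the method of [8] and [4] with $n=2$, standard coefficients and exact arithmetic. Simplices are nondegenerate triangles, and they form an open subset of $\mathbb R^6$. Order the vertices so that $f_1\le f_2\le f_3$, where $f_i=f(x_i)$. Put $x_c=(x_1+x_2)/2$ and
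$$x_r=2x_c-x_3,\quad x_e=3x_c-2x_3,\quad x_{oc}=\tfrac12(x_c+x_r),\quad x_{ic}=\tfrac12(x_c+x_3).$$
One iteration is as follows.

1. If $f_1\le f_r<f_2$, replace $x_3$ by $x_r$.
2. If $f_r<f_1$, replace $x_3$ by $x_e$ if $f_e<f_r$, and by $x_r$ otherwise.
3. If $f_2\le f_r<f_3$ and $f_{oc}\le f_r$, replace $x_3$ by $x_{oc}$.
4. If $f_r\ge f_3$ and $f_{ic}<f_3$, replace $x_3$ by $x_{ic}$.
5. Otherwise shrink: replace $x_i$ by $(x_1+x_i)/2$ for $i=2,3$.

The tie-breaking rules for the ordering will not matter. The best vertex always has the least value among all points evaluated so far. Hence $f_1^{(k)}$ is nonincreasing, and we denote its limit by $f_1^*$. The method commutes with affine changes of variables, and it is unaffected by composing $f$ with a strictly increasing function.

Call a run *strict* if no comparison in it, including those in the ordering, is a tie. If $f$ is continuous and the run from $S$ is strict, then for every $K$ all simplices sufficiently near $S$ make the same first $K$ steps.

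All points evaluated from $S$ lie in the countable set $D(S)$ of rational affine combinations of its vertices. A set is *residual* if it contains a countable intersection of dense open sets.

**Lemma 1.** *If $f$ is continuous and is constant on no nonempty open set, then $f$ is injective on $D(S)$ for a residual set of $S$. The runs from these simplices are strict.*

*Proof.* Two different affine combinations of the vertices define a linear map of $\mathbb R^6$ onto $\mathbb R^4$. The set $\{(p,p'):f(p)=f(p')\}$ is closed and nowhere dense, and so is its preimage. There are countably many pairs of rational combinations. Finally, the points compared in one iteration are distinct. □

## 3 Earlier results and examples

We shall use the following result.

**Theorem 1.** (Theorem 3 and Corollary 2 of [4]) *If $f$ is convex and bounded below on $\mathbb R^2$, then $f_1^{(k)},f_2^{(k)},f_3^{(k)}$ converge to a common limit. No shrink occurs at an iteration with $f_1^{(k)}<f_3^{(k)}$.*

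In McKinnon's examples every step is an inside contraction. In a nonconvex example of Woods [11] every step is a shrink. In Example 4 of [4] every step accepts the reflection point, and the triangle zigzags along a strip.

We borrow this zigzag. Our runs do not follow one fixed sequence of steps: the length of each zigzag and the choice between two routes depend on the initial simplex, and they correct its deviation from a reference position. Obtaining robustness from overlapping branches is an idea familiar from the blenders of Bonatti and Díaz [2]. Building counterexamples along nested level sets, as we do in Section 6, is also a known technique (see Bolte and Pauwels [1]). No result of [1] or [2] is used.

## 4 Moves and blocks

Fix a point $m$ and independent vectors $u,v$. We say that $m+\alpha u+\gamma v$ has *site* $\alpha$ and *height* $\gamma$. We consider triangles with one edge parallel to $v$ and with the median to that edge parallel to $u$. For $l>0$, such a triangle has

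- type $Q(a,l)$ if the edge is at site $a$ and the third vertex is at site $a-l$;
- type $P(a,l)$ if the third vertex is at site $a$ and the edge is at site $a-l$.

Certain sites will be declared *free*, and others *walls*. Suppose that the points involved in each iteration satisfy the following rules.

(a) Of two points at the same site, the one of smaller height has the smaller value.

(b) Of two points at different free sites, the one at the larger site has the smaller value.

(c) A point at a wall has a larger value than a point at a free site.

**Lemma 2.** *Assume (a)–(c), and let the vertices be at free sites. With the free sites and walls shown, the method performs the following moves.*

| Move | From | To | Free sites | Walls |
|---|---|---|---|---|
| $\mathsf E$ | $Q(0,1)$ | $P(2,2)$ | $1,\ 2$ | |
| $\mathsf R$ | $Q(0,1)$ | $P(1,1)$ | $1$ | $2$ |
| $\mathsf C$ | $Q(0,1)$ | $Q(0,\frac12)$ | $-\frac12$ | $1$ |
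| $\mathsf S$ | $Q(0,1)$ | $Q(0,\frac12)$ | | $-\frac12,\ 1$ |
| $\mathsf F$ | $P(0,1)$ | $Q(0,1)$ | | $\frac12$ |
| $\mathsf G$ | $P(0,1)$ | $Q(\frac32,1)$ | $\frac12,\ \frac32$ | $2,\ \frac{11}4$ |

*Move $\mathsf R$ also works if the third vertex is at a wall. Move $\mathsf S$ halves the edge parallel to $v$, and the other moves preserve its length. Neither a newly evaluated point nor the new median is higher than the old median.*

*Proof.* Normalize $Q(0,1)$ to have ordered vertices $(0,-\frac12),(0,\frac12),(-1,0)$. Then $x_r=(1,0)$, $x_e=(2,0)$ and $x_{ic}=(-\frac12,0)$. The first four rows are an expansion, an accepted reflection, an inside contraction and a shrink.

Normalize $P(0,1)$ to have ordered vertices $(0,0),(-1,-\frac12),(-1,\frac12)$. Then $x_r=(0,-1)$ is better than all vertices, and $x_e=(\frac12,-\frac74)$. If $\frac12$ is a wall, we obtain $\mathsf F$.

If $\frac12$ is free, $x_e$ is accepted. The next reflection point $(\frac32,-\frac54)$ is accepted, since the expansion point is at the wall $\frac{11}4$. The following reflection point $(2,-3)$ is at a wall, so $(0,0)$ is contracted to $(\frac12,-\frac34)$. The triangle now has type $P(\frac32,1)$, and a move $\mathsf F$ with the wall $2$ completes $\mathsf G$. □

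We use translated and rescaled copies of these moves, and we read words from left to right. We define three blocks, each starting from $Q(0,1)$.

**The block $\mathsf H$** is $\mathsf{CSRGEF}$. It ends in $Q(\frac98,\frac12)$ and has
$$\text{free sites } -\tfrac12,\tfrac14,\tfrac38,\tfrac58,\tfrac78,\tfrac98;\qquad \text{walls } -\tfrac14,\tfrac12,\tfrac34,\tfrac{15}{16},1,\tfrac{11}8 .$$

**The block $\mathsf Z$** begins with $\mathsf{EF}$, which leads to $Q(2,2)$. A zigzag between sites $2$ and $4$ then leads to $Q(4,2)$, and another $\mathsf{EF}$ ends in $Q(8,4)$. The free sites are $1,2,4,6,8$, and the walls are $3,5,10$. Rule (b) is suspended for the pair $2,4$. The zigzag is analyzed in Lemma 4.

**The block $\mathsf D$** has a main route and a detour. The main route is $\mathsf{EFEGCC}$, which reaches $Q(12,1)$, followed by $\mathsf{RGEFEF}$, which ends in $Q(20.5,4)$. It has

- free sites $1,2,4,6,8,10,11,12,13,13.5,14.5,15.5,16.5,18.5,20.5$;
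- walls $3,14,15,15.75,16,17,17.5,22.5$.

Put $t=2^{-7}$ and $[s]=8.5+st$. The detour replaces $\mathsf{EFEGCC}$ by the following moves.

| Moves | Ends in | Free sites | Walls |
|---|---|---|---|
| $\mathsf{RG}$ | $Q(2.5,1)$ | $1,\ 1.5,\ 2.5$ | $2,\ 3,\ 3.75$ |
| $(\mathsf{EF})^2$ | $Q(8.5,4)$ | $3.5,\ 4.5,\ 6.5,\ 8.5$ | $5.5,\ 10.5$ |
| $\mathsf C^8$ | $Q(8.5,2t)$ | $[-2^k]$, $1\le k\le8$ | $[2^k]$, $2\le k\le9$ |
| $\mathsf{RG}$ | $Q([5],2t)$ | $[2],\ [3],\ [5]$ | $[4],\ [6],\ [7.5]$ |
| $(\mathsf{EF})^5\mathsf E$ | $P(10.5+t,1)$ | $[1+6\cdot2^k],\ [1+8\cdot2^k]$, $0\le k\le5$ | $[1+10\cdot2^k]$, $0\le k\le4$ |
| $\mathsf G$ | $Q(12+t,1)$ | $11+t,\ 12+t$ | $12.5+t,\ 13.25+t$ |

Thus the detour rejoins the main route with a displacement $t$. Neither route contains a shrink. The choice between them is the single comparison $f_e<f_r$ in the first iteration. We call site $2$ of $\mathsf D$ the *switch*.

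A *stage* is the word $\mathsf{ZHH}(\mathsf{DHH})^{80}$, possibly followed by one more $\mathsf H$. Along the main routes it leads from $Q(0,1)$ to $Q(L,1)$ with 162 shrinks, or to $Q(L,\frac12)$ with 163 shrinks. Here $L$ takes one of two fixed values.

**Lemma 3.** *On the main route of a stage, no site is both free and a wall, and all sites are multiples of $1/16$. The same holds on each detour, with $t/2$ in place of $1/16$. Except at the switches, a wall of a detour is at distance at least $1/5$ from every free site of the main route, and a free site of a detour is at distance at least $1/5$ from every wall of the main route.*

*Proof.* Within a block this is read from the lists above. Rescale the final triangle of any block to $Q(0,1)$. Its last two free sites are then $-\frac12$ and $0$, and its only positive site is the wall $\frac12$. Every free site listed for the next block is $-\frac12$, or is positive and different from $\frac12$. Every wall of the next block is $-\frac14$ or is positive. So concatenation creates no conflict. □

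## 5 Failure from an open set of initial simplices

**Theorem 2.** *There is a quasiconvex $f_0\in C^\infty(\mathbb R^2)$ with bounded level sets and the following property. For every integer $r\ge1$ and every $\delta>0$ there is $f\in C^\infty(\mathbb R^2)$ such that*

*(i) $f-f_0$ has compact support and $\|f-f_0\|_{C^r}<\delta$;*

*(ii) the only stationary point of $f$ is its global minimizer;*

*(iii) for every initial simplex in a nonempty open set, the three NM vertices converge to a common point at which $\nabla f\ne0$.*

We first work near the origin, with a function
$$f(x,y)=\frac y{1-x}+\varphi(x).\tag{1}$$

**Construction of $\varphi$.** Put
$$\omega=2^{-12},\quad \lambda=2^{-162},\quad d_j=2^{-\lfloor\sqrt j\rfloor},\quad h_j=\lambda^jd_j,\quad \theta_i=(i-64)\omega .$$
Note that $t=32\omega$. Stage $j$ has the additional block $\mathsf H$ exactly when $d_{j+1}=d_j/2$. Let $L_j$ be its value of $L$. Since $\sum d_j<\infty$, we can define $a_j\uparrow0$ by
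$$a_{j+1}-a_j=(L_j+40\omega)d_j .$$
In stage $j$ we use the coordinate $\xi_j=(x-a_j)/d_j$.

Choose $C^\infty$ functions $A_j,B_j,N:\mathbb R\to[0,1]$ as follows, with $A_j$ and $B_j$ depending only on which of the two stage words is used.

- $A_j=1$ on $(-\infty,-2]$, $A_j=0$ on $[L_j+\frac12,\infty)$, $A_j$ is constant on $[\frac74,\frac{17}4]$, and $A_j'<0$ elsewhere.
- $N=1$ on $[\frac74,\frac94]$, and $N=0$ outside $[\frac32,\frac52]$.
- $B_j=1$ on the intervals in the next table, and $B_j=0$ at distance at least $\omega$ from their union.

The blocks $\mathsf D$ of the stage are numbered $i=0,\dots,79$.

| Site $s$ | Center | Radius |
|---|---|---|
| wall of the main route | $s$ | $65\omega$ |
| switch of block $i$ | $s+\theta_i$ | $2\omega$ |
| any other wall of detour $i$ | $s+\theta_i$ | $5\omega$ |

For a large integer $J$, set
$$\varphi(x)=\sum_{j\ge J}\left(\sqrt{h_j}\,A_j(\xi_j)+\frac2\lambda\sqrt{h_j}\,B_j(\xi_j)+\frac{1+\lambda}2\,h_jN(\xi_j)\right).\tag{2}$$
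The $k$th derivative of the $j$th term is $O(\sqrt{h_j}\,d_j^{-k})$, which is summable for every $k$. Hence $\varphi\in C^\infty(\mathbb R)$, and each of its $C^k$ norms tends to zero as $J\to\infty$.

Fix $\varepsilon>0$ with $\varepsilon\le\lambda/64$ and $(L_j+2)\varepsilon<\omega/2$ for all $j$. Call a triangle *$j$-admissible* if its vertices are $m\pm v/2$ and $m-u$, where $m=(X,Y)$, $u=(d,0)$, $v=(\kappa h,h)$ and
$$\frac{|X-a_j|}{d_j}<64\omega,\quad \left|\frac Y{\lambda^j}-\frac14\right|<\frac1{16},\quad \left|\frac d{d_j}-1\right|<\varepsilon,\quad \left|\frac h{h_j}-1\right|<\varepsilon,\quad |\kappa|<1.\tag{3}$$

**Lemma 4.** *If $J$ is large and $j\ge J$, then the NM method for (1), started from a $j$-admissible triangle, performs stage $j$, possibly with detours, and reaches a $(j+1)$-admissible triangle. The points evaluated in the stage satisfy $-2<\xi_j<L_j+1$ and $|y|<\lambda^j$.*

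*Proof.* All implied constants below are independent of $j$ and of the triangle, and $o(1)$ refers to $J\to\infty$. We argue by induction along the iterations of the stage.

*Positions.* Apart from the zigzag, the stage has a bounded number of iterations, and together they change $y$ by $O(h_j)=o(\lambda^j)$. We show below that the zigzag also keeps $|y|<\lambda^j$. Displacements parallel to $v$ therefore change $\xi_j$ by $O(\lambda^j/d_j)=o(1)$.

Define the *offset* $\theta$ to be $(X-a_j)/d_j$ plus $t$ times the number of detours completed in this stage. By the choice of $\varepsilon$, a point at the listed site $s$ satisfies
$$|\xi_j-s-\theta|<\omega.\tag{4}$$
We shall maintain $|\theta|\le64\omega$.

*The comparison rules.* Near the origin, the derivative of $f$ in the direction $(\kappa,1)$ is $1+o(1)$. This gives (a).

Between points of one iteration, $y/(1-x)$ varies by $O(h_j+\lambda^jd_j)=O(h_j)$. The terms of (2) containing $N$ also vary by $O(h_j)$. The sum $\sum_k\sqrt{h_k}A_k(\xi_k)$ is nonincreasing. Between different free sites it drops by at least a fixed positive multiple of $\sqrt{h_j}$, except between sites $2$ and $4$ of $\mathsf Z$. Its total variation over the stage is at most
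$$\sum_{k\ge j-1}\sqrt{h_k}\le\lambda^{-1}\sqrt{h_j}.$$
Consequently (b) and (c) hold whenever $B_j=0$ at the free points and $B_j=1$ at the wall points. The walls of the neighboring stages miss the free points of this stage, as in the proof of Lemma 3.

On the main route, (4) and Lemma 3 give these values of $B_j$, except possibly at a switch. Here we use $65\omega+66\omega<1/16$.

*The zigzag corrects $y$.* After the first $\mathsf{EF}$, let $z_0$ and $z_2=z_0-v$ be the vertices at site $2$. Let $z_1$ be the reflection point, which is at site $4$. Define $z_{i+2}=z_i-v$ and $s_i=y(z_i)/\lambda^j$. Then
$$z_i-z_{i+1}=\tfrac12v-(-1)^i\,2u .$$
As long as $0\le s_i\le1$, estimate (4) applies. The function $\varphi$ is constant near each of the two sites, and its value at site $2$ exceeds its value at site $4$ by $(1+\lambda)h_j/2$. The gradient of $y/(1-x)$ is $(y(1+o(1)),\,1+o(1))$. Hence, with an error smaller than $3\varepsilon$,
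$$\frac{f(z_i)-f(z_{i+1})}{h_j}\approx\begin{cases}1+\lambda/2-2s_i,& i\text{ even},\\ 2s_i-\lambda/2,& i\text{ odd}.\end{cases}\tag{5}$$
By (3), $s_0,s_1\in(\frac16,\frac13)$. Thus $f(z_2)<f(z_1)<f(z_0)$, and $z_1$ is accepted without an expansion being tried.

Consider the triangle $\{z_i,z_{i+1},z_{i+2}\}$. By (a), its worst vertex is $z_i$ or $z_{i+1}$. If it is $z_i$, the reflection point $z_{i+3}$ is better than $z_{i+1}$. An expansion point, if tried, is at site $1$ or at the wall $5$, and is rejected. So $z_{i+3}$ is accepted.

This continues until $z_{i+1}$ is the worst vertex. The numbers $s_i$ decrease in equal steps of size $O(d_j)=o(1)$. By (5), the zigzag ends at an odd $i$ with
$$|s_i-\lambda/4|<2\varepsilon\le\lambda/32.\tag{6}$$
In particular $s_i$ has remained positive. The triangle now has type $Q(4,2)$, with its third vertex worst, and $\mathsf{EF}$ completes $\mathsf Z$.

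*The detours correct $x$.* We claim that
$$\theta_i\le\theta\le64\omega\tag{7}$$
on entering the block $\mathsf D$ numbered $i$. For $i=0$ this follows from (3).

By (4), the expansion point at the switch is rejected if $|\theta-\theta_i|\le\omega$, and accepted if $|\theta-\theta_i|\ge4\omega$. In between, either outcome is allowed.

Suppose it is accepted. Then $\theta>\theta_i+\omega=\theta_{i+1}$. Although $B_j$ may be positive at the switch, the values there are at most the value at site $1$ plus $O(h_j)$, and at least what they would be without the wall. The subsequent moves compare this site only with site $0$, the wall $3$, and sites $\ge4$. All these comparisons obey (b) and (c), so the main route is followed.

Suppose it is rejected. Then $|\theta-\theta_i|<4\omega$. By (4), a point of the detour at site $s$ is within $5\omega$ of $s+\theta_i$. Thus $B_j=1$ at the remaining walls of the detour. Since $5\omega+6\omega<t/2$, Lemma 3 gives $B_j=0$ at its free sites. The detour is followed, and the new offset lies in
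$$[\theta_i+32\omega,\ \theta_i+36\omega]\subset[\theta_{i+1},64\omega].$$

In both cases (7) holds with $i+1$ in place of $i$. After all 80 blocks we have $16\omega\le\theta\le64\omega$.

*The end of the stage.* Let $(X',Y')$ be the midpoint of the final edge parallel to $v$. By (4),
$$|X'-a_{j+1}|<25\omega d_j\le50\omega d_{j+1}.$$
By (6),
$$|Y'/\lambda^{j+1}-\tfrac14|\le\tfrac1{32}+o(1).$$
The stage multiplies $d$ by $d_{j+1}/d_j$ and $h$ by $h_{j+1}/h_j$, and it preserves $\kappa$. So (3) holds for $j+1$. □

*Proof of Theorem 2.* By Lemma 4, every run for (1) from a $J$-admissible triangle converges to the origin. To remove the restriction that $u$ be horizontal, consider the shear
$$T_\beta(x,y)=(x,\ y+\beta(1-x)).$$
It maps the direction $(1,\beta)$ to $(1,0)$, and $f\circ T_\beta=f+\beta$. Hence it maps NM runs to NM runs.

Take any triangle sufficiently near a $J$-admissible one, and let $\beta$ be the slope of its distinguished median. The inequalities (3) are strict, so its image under $T_\beta$ is $J$-admissible. Its run therefore stays near the origin and converges to $(0,-\beta)$, where $\partial f/\partial y=1$.

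It remains to make the function global. Choose a smooth $\psi$ with $\psi(c)=c$ near $0$, $0\le\psi'\le1$, and $\psi'(c)=0$ for $|c|\ge1$. Write $z=(x,y)$. Choose a smooth function $K$ that vanishes on $(-\infty,\frac14]$, has $K''>0$ elsewhere, and satisfies $K(|z|^2)>2|z|+1$ for $|z|\ge1$. Put
$$\Gamma(z,c)=y+\psi(c)x+K(|z|^2)-c .$$
A zero of $\Gamma$ with $|c|\le1$ has $|z|<1$. Thus $\partial_c\Gamma=\psi'(c)x-1<0$ at every zero. Also $\Gamma\to\mp\infty$ as $c\to\pm\infty$. So $\Gamma(z,c)=0$ defines a unique smooth function $c=f_0(z)$, and $f_0=y/(1-x)$ near the origin.

The level sets $\{f_0\le c\}=\{\Gamma(\cdot,c)\le0\}$ are convex and bounded. At a stationary point $z$ of $f_0$, with $c=f_0(z)$, we have $\nabla_z\Gamma=0$. This forces $|z|>\frac12$, where the Hessian of the convex function $\Gamma(\cdot,c)$ is positive definite. Hence $\{f_0\le c\}=\{z\}$, and $z$ is the unique global minimizer.

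Finally, put $f=f_0+\chi\varphi$. Here $\chi$ is a fixed smooth cutoff, equal to $1$ near the origin and supported in an open disc on which $f_0=y/(1-x)$. For large $J$, (i) holds and $\partial f/\partial y>0$ on the support of $\chi$, which gives (ii). For large $J$ and small $\beta$, the runs above stay where $\chi=1$, which gives (iii). □

**Corollary 1.** *There are a smooth function $g$ and a strict NM run for $g$ with the following properties.*

*(i) The evaluated points converge to a point $z^*$, which is not one of them, and $\nabla g(z^*)\ne0$.*

*(ii) In the affine coordinates in which the ordered initial vertices are $(0,-\frac12),(0,\frac12),(-1,0)$, all points evaluated later have nonpositive second coordinate.*

*(iii) For every neighborhood $V$ of $z^*$, some triangle of the run has a neighborhood from which all runs evaluate only points of $V$.*

*Proof.* By Lemma 1, the open set just constructed contains a simplex whose run is strict. Its evaluated points have $x<0$, while its limit has $x=0$. This gives (i). Property (ii) follows from Lemma 2 and the description of the zigzag. For (iii), apply Lemma 4 and the shear argument at the beginning of a sufficiently late stage. □

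## 6 Failure from a residual set of initial simplices

**Theorem 3.** *There is $f\in C^\infty(\mathbb R^2)$, with bounded level sets and with the global minimizer as its only stationary point, such that $f_1^*>\min f$ for a residual set of initial simplices. For these simplices no accumulation point of the vertices is stationary.*

Let $\mathcal M$ be the class of functions $|\Phi(\cdot)|^2$, where $\Phi$ is a $C^\infty$ diffeomorphism of $\mathbb R^2$. Each has bounded level sets and a single stationary point, a nondegenerate minimum of value $0$. A *modification of $f\in\mathcal M$ below $c$* is a function $f\circ\Psi$, where $\Psi$ is a diffeomorphism with compact support in $\{f<c\}$. It belongs to $\mathcal M$, equals $f$ on $\{f\ge c\}$, and is smaller than $c$ elsewhere.

We use two standard facts about a connected open set $U\subset\mathbb R^2$ (see Chapter 8 of [5]). An orientation-preserving smooth embedding into $U$ of a closed disc in $U$ extends to a compactly supported diffeomorphism of $U$. Such diffeomorphisms also carry any finite list of distinct points of $U$ to any other of the same length.

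**Lemma 5.** *Let $f\in\mathcal M$, $c>0$ and $U=\{f<c\}$. Let $W\subset U$ be the set of terms of a sequence converging to $z^*\in U\setminus W$, and let $\tau:W\to(0,c)$. Suppose that near $z^*$ the function $\tau$ is the restriction of a smooth function $g$ with $\nabla g(z^*)\ne0$ and $0<g(z^*)<c$. Then some modification of $f$ below $c$ equals $\tau$ on $W$ and equals $g$ near $z^*$.*

*Proof.* Choose $w$ with $f(w)=g(z^*)$. Both $g$ at $z^*$ and $f$ at $w$ can be completed to positively oriented local coordinates. This gives an orientation-preserving embedding $\Psi_0$ of a small closed disc $V$ about $z^*$, with $f\circ\Psi_0=g$. Take $V$ so small that $\nabla g\ne0$ on $V$ and $g=\tau$ on $W\cap V$. Extend $\Psi_0$ with compact support in $U$.

No closed level curve of $f\circ\Psi_0$ lies in $V$, since it would enclose a stationary point. Hence the finitely many points of $W\setminus V$ can be assigned distinct points of $U\setminus V$ at which $f\circ\Psi_0$ has the required values. Realize this assignment by a diffeomorphism $\Psi_1$ with compact support in the connected set $U\setminus V$. Then $f\circ\Psi_0\circ\Psi_1$ is the required function. □

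**Lemma 6.** *Let $f\in\mathcal M$, $c>0$, and let $O$ be a nonempty open set of simplices. There are a modification of $f$ below $c$, a nonempty open set $O'\subset O$ and $b>0$ such that, for the modified function, $f_1^*\ge b$ on a residual subset of $O'$.*

*Proof.* Let $z$ be the minimizer of $f$. By Lemma 1, the set $O_0$ of $S\in O$ for which $f$ is injective on $D(S)$ and $z\notin D(S)$ is residual in $O$. Each $f_1^{(k)}$ is continuous on $O_0$, so the sets $\{f_1^*\ge1/i\}$ are closed in $O_0$. If they cover $O_0$, Baire's theorem proves the lemma without any modification. We may therefore fix $S\in O_0$ with $f_1^*=0$.

*Step 1: the whole triangle enters a convex region.* Choose $0<c'<c$ so small that $f$ is convex on a disc containing the closure of $U'=\{f<c'\}$. Then $U'$ is convex. The best vertex enters $U'$ and changes infinitely often.

After it enters, the number of vertices in $U'$ never decreases. Until this number is three, it increases whenever a nonshrink step produces a new best vertex. If there are only finitely many such steps, there are finitely many expansions and infinitely many shrinks. In that case the diameter tends to zero, because the sum of the squared edge lengths is not increased by reflections or contractions and is divided by four by a shrink. In either case, all three vertices lie in $U'$ at some iteration $K_0$.

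*Step 2: the triangle is separated from its past.* Let $p$ be the best vertex at iteration $K_0$. Let $b_0<c'$ be the least value at the other points evaluated so far. Put
$$q(w)=|w-p|+\ell(w-p),$$
where $\ell$ is linear with norm less than $1$. Excluding countably many lines of functionals $\ell$, we can make $q$ injective on $D(S)$.

Choose $a>f(p)$ and $\eta>0$ with $a+\eta q<b_0$ on $U'$. Define $F=\max(f,a+\eta q)$ on $U'$, and $F=f$ elsewhere. Excluding countably many values of $a$, we can make $F$ injective on $D(S)$. The first $K_0$ iterations are the same for $F$ as for $f$, and $p$ is the unique minimizer of $F$.

The restriction of $F$ to $U'$ extends to a convex function on $\mathbb R^2$ that is at least $c'$ outside $U'$. Indeed, take the supremum of $a+\eta q$ and the tangent planes of $f$ over the closure of $U'$. For both $F$ and this extension, trial points outside $U'$ are worse than all vertices, so their runs agree from iteration $K_0$ on.

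By Theorem 1, all vertex values tend to $a$ and no more shrinks occur. No expansion is tried, since $p$ is the minimizer. Each discarded vertex or rejected reflection point is therefore at least as bad as the next worst vertex. By injectivity, at some iteration $K$ the ordered triangle $\Delta=(p,x_2,x_3)$ satisfies
$$F(w)>F(x_3)\quad\text{for every evaluated point }w\text{ other than }p,x_2,x_3.\tag{8}$$
Call the points evaluated so far *old*. We keep their $F$-values.

*Step 3: forced shrinks.* Put $\Delta_i=p+2^{-i}(\Delta-p)$ for $0\le i\le M$. The second vertices, third vertices, reflection points and inside contraction points of these triangles lie on four distinct rays from $p$. By (8) and convexity, the convex hull of $\Delta$ contains no old point except its vertices.

Give the second and third vertices of each $\Delta_i$ the values $F(x_2)$ and $F(x_3)$. For $i<M$, give the inside contraction point of $\Delta_i$ a value in $(F(x_3),c)$. Do the same for its reflection point, unless that point is old or lies outside $U=\{f<c\}$. In those cases its value already exceeds $F(x_3)$. With these values the method makes $M$ shrinks, with strict comparisons, and reaches $\Delta_M$.

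*Step 4: insertion of the stable run.* Map the run of Corollary 1 affinely so that its ordered initial triangle becomes $\Delta_M$. Compose its objective function with an increasing diffeomorphism $\mathbb R\to(0,c)$ that matches the three initial values.

All points of this run, and its limit, are within $O(2^{-M})$ of $p$. For large $M$ they lie in $U$ and avoid every old point other than $p$. In the coordinates of Corollary 1(ii), the points of Step 3 other than the vertices of $\Delta_M$ have second coordinate at least $\frac12$. The inserted run and its limit avoid them too. Thus all prescribed values are consistent.

Lemma 5 gives a modification that takes these values and agrees with the inserted objective function near its limit point. The run from $S$ for this modification is strict. By Corollary 1(iii), all runs from a neighborhood $O'\subset O$ of $S$ eventually stay in a small neighborhood of that limit point. There the function is bounded below by some $b>0$. □

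*Proof of Theorem 3.* Let $O_1,O_2,\dots$ be a countable base of nonempty open sets of simplices. Start with $F_0(w)=|w|^2$ and $c_0=1$. Apply Lemma 6 to $F_{j-1},c_{j-1},O_j$ to obtain $F_j,O_j',b_j$. Then choose
$$0<c_j<\min(b_j,c_{j-1}/2)\quad\text{with}\quad \operatorname{diam}\{F_j\le c_j\}<1/j .$$

The compact sets $\{F_j\le c_j\}$ decrease to a point $z$. Away from $z$, the sequence $F_j$ is locally eventually constant. Its limit $F$, with $F(z)=0$, is continuous and has bounded level sets. Away from $z$ it is positive and smooth, with nonzero gradient.

Moreover $F=F_j$ on $\{F_j\ge c_j\}$. The runs supplied by Lemma 6 at step $j$ evaluate only points of this set, so they are also runs for $F$. The union of the sets $O_j'$ is open and dense. Hence the best value has a positive limit for a residual set of initial simplices.

To obtain smoothness at $z$, let $\sigma(s)=se^{-1/s}$ for $s>0$ and $\sigma(s)=0$ otherwise. Each function $\sigma(F-1/i)$ is smooth on $\mathbb R^2$. Choose $w_i>0$ so that the $C^i$ norm of $w_i\sigma(F-1/i)$ on the disc of radius $i$ is at most $2^{-i}$, and set
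$$f=\sum_{i\ge1}w_i\,\sigma(F-1/i).$$
This is a smooth function with bounded level sets. It is a strictly increasing function of $F$, so it has the same NM runs. Away from $z$, its gradient is a positive multiple of $\nabla F$. Finally, every accumulation point of the vertices has value at least $f_1^*$, so it differs from $z$ whenever $f_1^*>f(z)$. □

## 7 Closing remarks

Two is the smallest dimension in which these failures can occur. Let $n=1$, and let $f\in C^1$ have bounded level sets. Then the run cannot begin with infinitely many expansions. After any other step, the next reflection point or the next expansion point has already been evaluated, so no expansion is accepted again. An accepted reflection is followed by a contraction or a shrink. Hence the interval is halved at least every second step and converges to a point. At each halving $f(x_r)\ge f(x_1)\le f(x_2)$, so $f'$ v vanishes between $x_r$ and $x_2$, and the limit is stationary.

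The runs of Theorem 2 satisfy the conclusion of Theorem 1, and their vertices converge to a common point. Only stationarity is lost. Neither infinite smoothness nor a sufficiently small perturbation of the initial simplex restores it.

The results have two limitations. First, the open set in Theorem 2 is very small, and Theorem 3 concerns category, so it says nothing about almost every initial simplex. Second, the move $\mathsf S$ has $f_{ic}>f_3$, which quasiconvexity forbids (compare Lemma 7 of [4]). We do not know whether a smooth convex function of two variables with bounded level sets can make the method fail from an open set of initial simplices.
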